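# L1-norm unsupervised Fukunaga-Koontz transform without whitening: elliptical classes and finite samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Camargo, Martín-Clemente, Hornillo-Mellado and Zarzoso showed that minimizing the mean absolute value of a projection yields the Fukunaga-Koontz transform (FKT) of two whitened zero-mean Gaussian classes, without labels. We extend this result to any two centered elliptical classes with finite first moments, replacing whitening by a scale constraint of linear growth. For finite variances, we bound the error of the global minimizer computed from $n$ unlabeled observations in dimension $p$. Suppose that the priors and FKT eigenvalues stay away from 0 and 1, that the criterion favors one end of the spectrum by a fixed margin, and that $n$ suffices to resolve the extreme eigenvector. Then no estimator improves on our bound by more than a constant factor, even with labeled Gaussian data. For a weak contrast $\theta$ confined to one direction, the squared angular error is of order $p/(n\theta^4)$, which is optimal without labels. The change of constraint matters: for Student classes with three degrees of freedom, the whitened estimator is inconsistent when $p\ll n\ll p^3$.

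*Keywords:* Fukunaga-Koontz; common spatial patterns; L1-norm; elliptical distributions; minimax rates

## 1. Introduction

When two classes have the same mean, the natural linear features are those whose spread differs most between them. The Fukunaga-Koontz transform (FKT) [1], called common spatial patterns in EEG analysis [2], finds these features. It is ordinarily computed from the two class covariance matrices, and so requires labels.

Two earlier results remove this requirement. Martín-Clemente et al. [3] obtained the FKT of Gaussian or elliptical classes by maximizing kurtosis, which needs finite fourth moments. Camargo et al. [4, Theorem 1], whose theorem is our starting point, obtained it for whitened Gaussian classes by minimizing the L1-norm. They left the non-Gaussian case open, and found experimentally that whitening is the step most vulnerable to outliers. Both results concern exact expectations.

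Sampling errors have been studied in neighboring problems. For independent component analysis (ICA) with more than eight moments, Auddy and Yuan [5] showed that maximizing sample kurtosis fails when $n\ll p^2$, while a robust version attains the rate $\sqrt{p/n}$. Asymptotics for classes with different means are given in [6], and worst-case bounds for learning two Gaussians in [7]. We know of no finite-sample analysis of the criteria in [3,4].

We improve the theorem of [4] in three ways.

1. **Hypotheses.** The result holds for all centered elliptical classes with finite first moments. Their radial laws may differ, their scatter matrices may be singular, and the data need not be whitened (Theorem 1). For the original whitened criterion, we give a necessary and sufficient condition on the standardized class laws (Proposition 1).
2. **Finite samples.** With finite variances, we bound the error of the global sample minimizer in terms of the whole spectrum (Theorem 2). We also control all sample stationary points (Theorem 4).
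3. **Optimality.** For priors and eigenvalues away from 0 and 1, we prove a lower bound for all estimators (Theorem 3). If the criterion also favors one end of the spectrum by a fixed margin, and $n$ suffices to resolve the extreme eigenvector, then labels and Gaussianity together are worth only a constant factor (Corollary 1).

Several ideas come from elsewhere. Comparing two measures of scale is classical in projection pursuit and invariant coordinate selection [8,9]. First absolute moments replace the covariance in heavy-tailed ICA [10]. Lipschitz losses are known to need only second moments in convex learning problems [11]. Sums of inverse eigenvalue gaps govern the excess risk of principal component analysis (PCA) [12,13].

Section 2 fixes the model and Section 3 recalls the FKT. Section 4 contains the main results, Section 5 an algorithm, and Section 6 worked examples. Section 7 concludes. Proofs are collected in the Appendices.

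## 2. Preliminaries: Notation and model

Let $X\in\mathbb R^p$, $p\ge2$, come from class $\mathcal C_k$ with probability $\pi_k>0$, $k=1,2$. The classes are elliptical with a known common center, taken as the origin. Thus, given $\mathcal C_k$, the vector $X$ is distributed as $\Sigma_k^{1/2}U_k$, where $U_k$ is spherically symmetric and $\Sigma_k$ is positive semidefinite. If $Z_k$ is a coordinate of $U_k$, then

$$w^\dagger X\mid\mathcal C_k\ \sim\ \sigma_k(w)Z_k,\qquad \sigma_k(w)^2=w^\dagger\Sigma_kw. \tag{1}$$

We assume that $0<\mathrm E|Z_k|<\infty$, that $\Sigma=\pi_1\Sigma_1+\pi_2\Sigma_2$ is invertible, and that neither $\Sigma_k$ is a multiple of the other. When the variances are finite we normalize $\mathrm EZ_k^2=1$, so that $\Sigma=\mathrm E\{XX^\dagger\}$.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $(\cdot)^\dagger$ | transpose |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or operator norm, Frobenius norm |
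| $x_1,\dots,x_n$ | independent observations of $X$ |
| $\hat\Sigma$ | $n^{-1}\sum_ix_ix_i^\dagger$ |
| $a_k$, $a$ | $\pi_k\mathrm E\lvert Z_k\rvert$ and $\min(a_1,a_2)$ |
| $\angle(w,v)$ | angle in the inner product $w^\dagger\Sigma v$ |

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on a lower bound for $a$. For Gaussian or Student classes, $a$ does not depend on $p$. Infinite variances are allowed only in Lemma 1 and Theorem 1, where the constants may then depend on the priors and the laws of the $Z_k$.

## 3. The Fukunaga-Koontz transform

The FKT directions $v_1,\dots,v_p$ solve

$$\pi_1\Sigma_1v_j=\lambda_j\Sigma v_j,\qquad v_i^\dagger\Sigma v_j=\delta_{ij},\qquad 1\ge\lambda_1\ge\dots\ge\lambda_p\ge0. \tag{2}$$

Our assumptions give $\lambda_1>\lambda_p$. Unless another matrix is named, "eigenvector" refers to (2). The share of the spread of $w^\dagger X$ due to the first class is

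$$\lambda(w)=\frac{\pi_1w^\dagger\Sigma_1w}{w^\dagger\Sigma w}.$$

It is largest at $v_1$ and smallest at $v_p$. Exchanging the classes exchanges these two directions, so we state error bounds for $v_1$ only.

Write $\bar w=w/\sqrt{w^\dagger\Sigma w}=\sum_jy_jv_j$ and $\gamma_j=\lambda_1-\lambda_j$. We measure error by the loss of discriminating power,

$$L(w)=\lambda_1-\lambda(w)=\sum_{j\ge2}\gamma_jy_j^2\ \ge\ \gamma_2\sin^2\angle(w,v_1). \tag{3}$$

## 4. Main contribution: Unsupervised FKT without whitening

Put $D(w)=\mathrm E|w^\dagger X|$ and $F(w)=\mathrm E\rho(w^\dagger X)$, and consider

$$\min D(w)\quad\text{over}\quad\mathcal S=\{w:F(w)=1\}. \tag{4}$$

We allow two constraints:

$$\rho(t)=t^2\quad\text{(quadratic)},\qquad\rho(t)=\sqrt{1+t^2}-1\quad\text{(hyperbolic)}.$$

The quadratic constraint requires finite variances. It amounts to whitening the data and imposing $\|w\|=1$, which is the problem of [4]. The hyperbolic constraint is defined whenever $D$ is. A point $w\in\mathcal S$ is *stationary* if some subgradient of $D$ at $w$ is a multiple of $\nabla F(w)$.

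### 4.1. The population criterion

By (1), both $D$ and $F$ depend on $w$ only through $\sigma_1(w)$ and $\sigma_2(w)$. This reduces (4) to one variable.

**Lemma 1.** *On $\mathcal S$ we have $D(w)=\psi(\lambda(w))$, where $\psi$ depends only on $\rho$, the priors and the laws of the $Z_k$. The function $\psi$ is continuous on $[0,1]$ and continuously differentiable on $(0,1)$. It increases up to a point $\lambda_*\in(0,1)$ and then decreases, with*

$$|\psi'(\lambda)|\ge\frac{c\,|\lambda-\lambda_*|}{\sqrt{\lambda(1-\lambda)}}. \tag{5}$$

*If $Z_1$ and $Z_2$ have the same law, then $\lambda_*=\pi_1$.*

**Theorem 1.** *Consider the model of Section 2 with the hyperbolic constraint, or with the quadratic constraint if the variances are finite.*

*(a) Every eigenvector in $\mathcal S$ is stationary. Any other stationary point is a global maximizer.*

*(b) The local minimizers are exactly the eigenvectors of $\lambda_1$, if $\lambda_1>\lambda_*$, and those of $\lambda_p$, if $\lambda_p<\lambda_*$. At least one of these inequalities holds.*

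*(c) Eigenvectors with $\lambda_p<\lambda_j<\lambda_1$ and $\lambda_j\ne\lambda_*$ are saddle points.*

*(d) For $l=1,\dots,p$, let $w_l$ be any local minimizer under the added constraints $w^\dagger\nabla F(w_i)=0$, $i<l$. Then $\bar w_1,\dots,\bar w_p$ is an FKT basis, in some order.*

The inequalities in (b) are needed even for Gaussian classes, although [4, Theorem 1] omits them. For example, take equal priors, $\Sigma_1=\mathrm{diag}(1.6,1.2)$ and $\Sigma_2=\mathrm{diag}(0.4,0.8)$. Then the last eigenvector maximizes $D$.

For the whitened criterion, we can say exactly how far Gaussianity can be relaxed.

**Proposition 1.** *Let $U_1,U_2$ have zero mean and identity covariance, without being necessarily spherical. Let class $k$ be distributed as $A_kU_k$, put $\Sigma_k=A_kA_k^\dagger$, and use the quadratic constraint. The conclusions of Theorem 1 hold, with some $\lambda_*$, for all square $A_1,A_2$ with $\Sigma=I$ and $\lambda_1>\lambda_p$ if and only if each function $u\mapsto\mathrm E|u^\dagger U_k|$ is constant on the unit sphere.*

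These three results are proved in Appendix A.

### 4.2. The sample criterion

Let $\hat D(w)=n^{-1}\sum_i|w^\dagger x_i|$ and $\hat F(w)=n^{-1}\sum_i\rho(w^\dagger x_i)$. Our estimator $\hat w$ is any global solution of

$$\min\hat D(w)\quad\text{over}\quad\hat{\mathcal S}=\{w:\hat F(w)=1\}. \tag{6}$$

It uses no labels, priors or tuning parameters. We study it under the following hypothesis, whose second case covers the sample version of the criterion in [4].

**(H)** *Either the constraint is hyperbolic and the variances are finite, or the constraint is quadratic and the classes are Gaussian.*

With the convention $1/0=\infty$, define

$$\theta=\lambda_1-\lambda_*,\qquad m=\psi(\lambda_p)-\psi(\lambda_1),\qquad T=\sum_{j\ge2}\frac1{\gamma_j},\qquad K(r)=\sum_{j\ge2}\min\Big\{1,\frac r{\gamma_j}\Big\}.$$

The *contrast* $\theta$ measures how much the classes differ along $v_1$. The *margin* $m$ is the amount by which the criterion prefers $v_1$ to $v_p$.

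**Theorem 2.** *Assume (H) and $\theta>0$.*

*(a) Let $0<r\le1$. With probability at least $1-CK(r)/(n\theta^2r^2)$, problem (6) has a solution, and every solution with $\lambda(\hat w)\ge\lambda_*$ satisfies $L(\hat w)\le r$.*

*(b) Let $m>0$, $0<\delta<1$ and $n\ge Cp/(\delta m^2)$. With probability at least $1-\delta$, problem (6) has a solution, and every solution satisfies*

$$L(\hat w)\le C\min\left\{\frac{T}{\delta n\theta^2},\ \sqrt{\frac{p}{\delta n\theta^2}}\right\}. \tag{7}$$

The proof is in Appendix B. The bound has no logarithmic factor and involves no moment beyond the second. Its second term needs no eigenvalue gap. If the two ends of the spectrum are tied ($m=0$), part (a) applies to each of them, and so controls the error at whichever end is selected.

### 4.3. Optimality

For the lower bound, the classes are Gaussian and everything is known except the eigenvectors. That is,

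$$\pi_1\Sigma_1=V\,\mathrm{diag}(\lambda_1,\dots,\lambda_p)V^\dagger,\qquad\pi_2\Sigma_2=I-\pi_1\Sigma_1, \tag{8}$$

with $V$ an unknown orthogonal matrix. Put $\Delta^2=\sum_j(\lambda_j-\pi_1)^2$.

**Theorem 3.** *Let $\pi_1$ and all $\lambda_j$ lie in $[\eta,1-\eta]$, with $\eta>0$, and let $\gamma_2>0$. Set $\zeta=\min\{1,\Delta^2\}$ if the $n$ observations are unlabeled, and $\zeta=1$ if they are labeled. For every estimator $\tilde w$ there is a $V$ such that, with probability at least $3/4$,*

$$L(\tilde w)\ge c\min\Big\{\gamma_2,\ \frac{T}{n\zeta}\Big\},$$

*where $c$ depends only on $\eta$.*

The proof is in Appendix C. The labeled case serves as a benchmark and is the analogue of Wahl's bound for PCA [13]. The factor $\zeta$ accounts for the missing labels.

**Corollary 1.** *Assume (H) and the conditions on $\pi_1$ and the spectrum in Theorem 3. Suppose that $\theta,m\ge\eta$ and $n\ge CT/\gamma_2$. Then $L(\hat w)\le CT/n$ with probability at least $0.9$. For labeled Gaussian data with the same priors and spectrum, every estimator has loss at least $cT/n$ with probability at least $3/4$, for some $V$. The constants depend only on $a$ and $\eta$.*

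This follows from Theorems 2(b) and 3, because $T/\gamma_2\ge p-1$. A fixed margin already implies a fixed contrast, since $m>0$ gives $m\le\psi(\lambda_*)-\psi(\lambda_1)\le C\sqrt\theta$ by (A.3) below.

In general, once $n\ge Cp/m^2$ and $n\zeta\ge T/\gamma_2$, the upper and unlabeled lower bounds differ by a factor of order at most $\min\{1,\Delta^2\}/\theta^2$ at fixed confidence. They therefore also agree for weak contrasts with $\Delta$ of order $\theta$. They do not agree for a weak contrast spread over many directions.

## 5. Algorithm

### 5.1. Iteration and deflation

Problem (6) can be treated by the linear programming recursion of [14,15], adapted to our constraint. Suppose that the sample spans $\mathbb R^p$. To search a subspace $\mathcal V$, start from $w\in\hat{\mathcal S}\cap\mathcal V$ and repeat:

1. Compute $g=\nabla\hat F(w)=n^{-1}\sum_i\rho'(w^\dagger x_i)x_i$.
2. Minimize $\hat D(u)$ over $u\in\mathcal V$ with $g^\dagger u=g^\dagger w$.
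3. Replace $w$ by the positive multiple of the minimizer that lies in $\hat{\mathcal S}$.

By convexity, $g^\dagger w\ge1$ and $\hat F(u)\ge1$, so step 3 can only shrink $u$. The optimal value in step 2 therefore lies between the new and old values of $\hat D$. This optimal value is continuous in $w$, so every limit point solves its own linear program. It is then *stationary in $\mathcal V$*: for some subgradient $\xi$ of $\hat D$ and some scalar $\mu$, the vector $\xi-\mu\nabla\hat F(w)$ is orthogonal to $\mathcal V$.

To extract several directions, start with $\mathcal V_1=\mathbb R^p$. Take $w_l\in\hat{\mathcal S}\cap\mathcal V_l$ stationary in $\mathcal V_l$, and set $\mathcal V_{l+1}=\{u\in\mathcal V_l:u^\dagger\nabla\hat F(w_l)=0\}$. We call $w_1,w_2,\dots$ a *deflation sequence*.

### 5.2. Accuracy of the stationary points

The iteration need not reach a global minimum, so we also bound the residual of every stationary point,

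$$\mathrm{res}(w)=\Big(\sum_jy_j^2(\lambda_j-\lambda(w))^2\Big)^{1/2}.$$

If the eigenvalue $\lambda_j$ nearest to $\lambda(w)$ is simple and at distance $\gamma$ from the rest of the spectrum, then $\sin\angle(w,v_j)\le2\,\mathrm{res}(w)/\gamma$.

**Theorem 4.** *Assume (H), $n\ge p$ and $0<\delta<1$, and put $\epsilon=\delta^{-1}\sqrt{p/n}$. With probability at least $1-\delta$, both of the following hold.*

*(a) Every stationary point of (6) satisfies*

$$|\lambda(w)-\lambda_*|\;\mathrm{res}(w)\le C\epsilon\sqrt{\lambda(w)(1-\lambda(w))}.$$

*(b) Every deflation sequence with $|\lambda(w_i)-\lambda_*|\ge\vartheta>0$ for all $i\le l$ satisfies*

$$\mathrm{res}(w_l)\le C\sqrt l\,\epsilon/\vartheta,\qquad|\bar w_i^\dagger\Sigma\bar w_l|\le C\epsilon/\vartheta\quad(i<l).$$

The proof is in Appendix D. Away from the level $\lambda_*$, the extracted directions are thus nearly orthogonal approximate eigenvectors, and errors accumulate at most as $\sqrt l$.

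## 6. Analytical assessment

### 6.1. One weakly discriminant direction

Assume (H), and let $Z_1,Z_2$ have the same law. Take $\lambda_1=\pi_1+\theta$ and $\lambda_2=\dots=\lambda_p=\pi_1$, all in $[\eta,1-\eta]$. Then $\Delta=\theta$, $T=(p-1)/\theta$, and $L(w)=\theta\sin^2\angle(w,v_1)$. Since $\lambda(w)\ge\lambda_*$ for every $w$, Theorem 2(a) gives

$$\sin^2\angle(\hat w,v_1)\le\frac{Cp}{\delta n\theta^4}$$

with probability at least $1-\delta$. By Theorem 3, no unlabeled estimator improves on the order $\min\{1,p/(n\theta^4)\}$.

### 6.2. A class contained in a hyperplane

Assume (H) and $\lambda_1=1>\lambda_2$, and write $\lambda=\lambda(w)$. The inequality $\sum_jy_j^2(\lambda_j-1)(\lambda_j-\lambda_2)\ge0$ gives $\mathrm{res}(w)^2\ge(1-\lambda)(\lambda-\lambda_2)$. On the event of Theorem 4, any stationary point with

$$(\lambda-\lambda_*)^2(\lambda-\lambda_2)>C\epsilon^2$$

must therefore have $\lambda=1$, so it is exactly a multiple of $v_1$. Exact recovery of this kind is familiar from dual principal component pursuit [16].

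### 6.3. Heavy tails

The Gaussian assumption attached to the quadratic constraint in (H) cannot be replaced by finite variance.

**Proposition 2.** *Let both classes be multivariate Student with $\kappa>2$ degrees of freedom, with $\kappa$ and the priors fixed. Suppose that $p/n\to0$ and $n/p^{\kappa/(\kappa-2)}\to0$. With probability tending to one, every solution of (6) under the quadratic constraint satisfies*

$$\sin\angle(\hat w,v_1)\ge a/4,\qquad\sin\angle(\hat w,v_p)\ge a/4.$$

The proof is in Appendix E. Take $\kappa=3$ and the spectrum of Section 6.1 with $\theta$ fixed. The whitened estimator then fails throughout $p\ll n\ll p^3$, while the hyperbolic one has angular error of order $\sqrt{p/n}$.

## 7. Conclusions

L1-norm minimization yields the FKT of any two centered elliptical classes with finite first moments, without labels or whitening. With finite variances, and under the conditions of Corollary 1, its sample version is as accurate as the best supervised estimator for Gaussian data, up to a constant.

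Three questions remain. We have not determined the optimal rate for a weak contrast spread over many directions. We do not claim that the dependence on $\delta$ is optimal. Finally, we give no running-time bound for finding the global solution of (6).

## Appendix A. Proofs of Lemma 1, Theorem 1 and Proposition 1

Problems (4) and (6) are equivariant under invertible linear maps. Except in the proofs of Proposition 1 and Theorem 3, we therefore use coordinates in which

$$\Sigma=I,\qquad\pi_1\Sigma_1=\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p),\qquad v_j=e_j,\qquad\bar w=w/\|w\|.$$

### A.1. Proof of Lemma 1

Put $\Phi_k(s)=\pi_k\mathrm E\rho(sZ_k)$. By (1),

$$D=a_1\sigma_1+a_2\sigma_2,\qquad F=\Phi_1(\sigma_1)+\Phi_2(\sigma_2). \tag{A.1}$$

By dominated convergence, $\Phi_k$ is $C^1$ on $[0,\infty)$ and $C^2$ on $(0,\infty)$. Moreover $\Phi_k(0)=\Phi_k'(0)=0$ and $\Phi_k''(s)=\pi_k\mathrm E\{Z_k^2\rho''(sZ_k)\}$. For $0<s\le C$,

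$$\Phi_k'(s)\le C,\qquad\Phi_k''(s)\ge c. \tag{A.2}$$

For the second bound, restrict the expectation to $|Z_k|\le b$ with $b$ large. With finite variances, $b=2/a$ suffices: $\mathrm E\{|Z_k|1_{|Z_k|>b}\}\le a/2$, and hence $\mathrm E\{Z_k^21_{|Z_k|\le b}\}\ge a^2/4$. In that case we also have $\pi_k\ge a$ and $\Phi_k''\le2$.

For $w\ne0$, let $N(w)$ be the unique positive number with $F(w/N(w))=1$, and put $N(0)=0$. Writing $\lambda=\lambda(w)$, we have

$$D(w)=\|w\|\,d(\lambda),\qquad N(w)=\|w\|\,\nu(\lambda),\qquad d(\lambda)=a_1\sqrt{\frac\lambda{\pi_1}}+a_2\sqrt{\frac{1-\lambda}{\pi_2}}.$$

Here $\nu$ is determined by

$$\Phi_1(s_1)+\Phi_2(s_2)=1,\qquad s_1=\frac{\sqrt{\lambda/\pi_1}}{\nu},\qquad s_2=\frac{\sqrt{(1-\lambda)/\pi_2}}{\nu}.$$

It is continuous on $[0,1]$ by strict monotonicity, and $C^1$ on $(0,1)$ by the implicit function theorem. Thus $\psi=d/\nu=a_1s_1+a_2s_2$.

We have $a\le d\le C$, and $d\le1$ for finite variances. The quadratic constraint gives $\nu=1$. The hyperbolic one gives $d/2\le\nu\le d$, because $|t|-1\le\rho(t)\le|t|$. In both cases, $\nu$ and $s_1^2+s_2^2$ lie between positive constants.

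Put $\phi_k=\Phi_k'(s_k)$ and $M=\phi_1s_1+\phi_2s_2$. Convexity and (A.2) give $1\le M\le C$, so $\phi_1+\phi_2\ge c$. Differentiating in $\lambda$ gives

$$\phi_1s_1'+\phi_2s_2'=0,\qquad\frac{s_1'}{s_1}-\frac{s_2'}{s_2}=\frac1{2\lambda(1-\lambda)}.$$

Therefore

$$s_1'=q\phi_2,\qquad s_2'=-q\phi_1,\qquad q=\frac{s_1s_2}{2M\lambda(1-\lambda)}\ge\frac c{\sqrt{\lambda(1-\lambda)}}.$$

It follows that $\psi'=qh$, where $h=a_1\phi_2-a_2\phi_1$. The function $h$ is continuous on $[0,1]$, positive at 0 and negative at 1. Also

$$h'=-q\big(a_1\phi_1\Phi_2''(s_2)+a_2\phi_2\Phi_1''(s_1)\big)\le-c.$$

So $h$ has a single zero $\lambda_*$, and (5) follows. If the $Z_k$ have the same law, then $s_1=s_2$ and $h=0$ at $\lambda=\pi_1$. ∎

We record two consequences. First,

$$\frac{\nu'}\nu=\frac1{2\lambda}-\frac{s_1'}{s_1}=\frac1{2M}\Big(\frac{\phi_1s_1}\lambda-\frac{\phi_2s_2}{1-\lambda}\Big).$$

For finite variances $\phi_k\le2s_k$, and hence

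$$|\nu'|\le C,\qquad|s_k(\lambda)-s_k(\tilde\lambda)|\le C|\lambda-\tilde\lambda|^{1/2}. \tag{A.3}$$

Second, put $z=\Lambda\bar w-\lambda\bar w$, so that $z\perp w$ and $\|z\|=\mathrm{res}(w)$. On $\mathcal S$ we have $\nabla F=\sum_k\phi_k\Sigma_kw/s_k$, where a class with $s_k=0$ contributes nothing. For $w\in\mathcal S$ and $0<\lambda<1$, substitution gives

$$\nabla D(w)=d\,\bar w+2d'z,\qquad\nabla F(w)=M(\nu\bar w+2\nu'z). \tag{A.4}$$

For $\lambda\in\{0,1\}$, we have $z=0$ and $\nabla F(w)=M\nu\bar w$.

### A.2. Proof of Theorem 1

(a) If $w$ is an eigenvector, then $\sigma_k(u)\ge\sigma_k(\bar w)|\bar w^\dagger u|$ for all $u$. Hence $d(\lambda)\bar w$ is a subgradient of $D$ at $w$, and it is a multiple of $\nabla F(w)$. Otherwise $z\ne0$ and $0<\lambda<1$. By (A.4), stationarity then means $\psi'(\lambda)=0$, that is, $\lambda=\lambda_*$.

(b) If $\lambda(w)<\lambda_1$, then $\lambda(\bar w+te_1)>\lambda(w)$ whenever $t\ne0$ and $ty_1\ge0$. Likewise, $\lambda$ takes smaller values arbitrarily near $w$ if $\lambda(w)>\lambda_p$. By Lemma 1, $D$ can therefore be decreased near $w$ unless $\lambda(w)=\lambda_1>\lambda_*$ or $\lambda(w)=\lambda_p<\lambda_*$. In these two cases, monotonicity of $\psi$ makes $w$ a local minimizer.

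(c) Near such an eigenvector, $\lambda$ takes values on both sides of $\lambda_j$, and $\psi$ is strictly monotone near $\lambda_j$.

(d) At an eigenvector, $\nabla F(w_i)$ is a positive multiple of $w_i$. By induction, each search is restricted to the orthogonal complement of the preceding eigenvectors, which is invariant under $\Lambda$. Either (b) applies in that subspace, or all its nonzero vectors are eigenvectors. ∎

### A.3. Proof of Proposition 1

Put $h_k(u)=\mathrm E|u^\dagger U_k|$. If each $h_k$ is constant on the sphere, then (A.1) holds with $a_k=\pi_kh_k$ and $\Phi_k(s)=\pi_ks^2$. The preceding proofs apply unchanged.

Conversely, fix a unit vector $v$, an orthogonal matrix $O$, and a symmetric matrix $S$ with distinct eigenvalues that has $v$ as an eigenvector. For small $t>0$, take

$$A_1=(I+\pi_2tS)^{1/2}O^\dagger,\qquad A_2=(I-\pi_1tS)^{1/2}.$$

Stationarity of $v$ and homogeneity give $D(w)\ge D(v)\,v^\dagger w$ for all $w$. As $t\to0$, this inequality passes to $D_0(w)=\pi_1h_1(Ow)+\pi_2h_2(w)$, for every unit $v$.

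Exchanging $v$ and $w$ gives $|D_0(w)-D_0(v)|=O(\|w-v\|^2)$ on the sphere, so $D_0$ is constant there. Averaging over $O$ shows that $h_2$ is constant, and then so is $h_1$. ∎

## Appendix B. Proof of Theorem 2

### B.1. Deviations on an ellipsoid

Let $\varepsilon_i$ be independent random signs. The contraction principle [17, Theorem 4.12] states that, for 1-Lipschitz functions $f_i$ vanishing at 0 and a bounded set $\mathcal T\subset\mathbb R^n$,

$$\mathrm E\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_if_i(t_i)\Big|^2\le4\,\mathrm E\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_it_i\Big|^2.$$

For a 1-Lipschitz $f$, put $\mathcal G_f(w)=n^{-1}\sum_if(w^\dagger x_i)-\mathrm Ef(w^\dagger X)$. Fix a vector $w_0$ and a diagonal matrix $B$. Symmetrization and contraction give

$$\mathrm E\sup_{\|u\|\le1}|\mathcal G_f(w_0+Bu)-\mathcal G_f(w_0)|^2\le16\,\mathrm E\Big\|\frac1n\sum_i\varepsilon_iBx_i\Big\|^2=\frac{16\|B\|_F^2}n. \tag{B.1}$$

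**Lemma 2.** *Assume (H), $n\ge p$ and $\|w_0\|,\|B\|\le C$. Let $\Xi$ be the sum of the oscillations of $\hat D-D$ and $\hat F-F$ on $\{w_0+Bu:\|u\|\le1\}$. Then $\mathrm E\Xi^2\le C\|B\|_F^2/n$.*

*Proof.* Inequality (B.1) covers $\hat D-D$, and also $\hat F-F$ in the hyperbolic case. In the quadratic case, put $\Omega=\hat\Sigma-I$. The oscillation of $\hat F-F$ is at most $4\|B\Omega w_0\|+2\|B\Omega B\|$. As the classes are Gaussian and $\|\Sigma_k\|\le1/a$,

$$\mathrm E\|B\Omega w_0\|^2\le n^{-1}\mathrm E\{(w_0^\dagger X)^2\|BX\|^2\}\le C\|B\|_F^2/n.$$

For the other term we use [18, Theorem 9] in integrated form. If a centered vector has covariance $S$, and the sub-Gaussian norms of its projections are at most $C$ times their standard deviations, then its sample covariance satisfies

$$\big(\mathrm E\|\hat S-S\|^2\big)^{1/2}\le C\Big(\sqrt{\|S\|\operatorname{tr}S/n}+\operatorname{tr}S/n\Big).$$

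Apply this to $BX$, for which $S=B^2$ and $\operatorname{tr}S=\|B\|_F^2\le Cn$. ∎

### B.2. Proof of part (a)

Since $K(r)\ge(p-1)r$, the claim is empty for $n<p$. Assume $n\ge p$.

*Step 1: the constraint set.* Let

$$\epsilon_0=\sup_{N(w)\le2}\big(|\hat D(w)-D(w)|+|\hat F(w)-F(w)|\big).$$

Lemma 2 gives $\mathrm E\epsilon_0^2\le Cp/n$. By convexity, $F\ge N$ where $N\ge1$, and $F\le N$ where $N\le1$. If $\epsilon_0\le1/2$, then $\hat F>1$ where $N=2$. In that case $\hat{\mathcal S}$ is compact, meets each ray once, and

$$|N(w)-1|\le|F(w)-1|\le\epsilon_0\qquad(w\in\hat{\mathcal S}). \tag{B.2}$$

We work on the event $\epsilon_0\le c_0\theta\sqrt r$, with $c_0\le1/2$ chosen below. Its complement has probability at most $Cp/(n\theta^2r)\le CK(r)/(n\theta^2r^2)$.

Let $\hat v$ be the positive multiple of $e_1$ in $\hat{\mathcal S}$. Suppose that a solution $w$ has $\lambda=\lambda(w)\ge\lambda_*$ and $L=L(w)>r$. Choose its sign so that $y_1\ge0$, and take $R=2^kr$, $k\ge1$, with $R/2<L\le R$.

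*Step 2: localization.* Put $b_j^2=\min\{1,R/\gamma_j\}$ for $j\ge2$, and

$$B_R=\mathrm{diag}(b_2,b_2,b_3,\dots,b_p),\qquad w_0=e_1/\nu(\lambda_1).$$

Then $\|B_R\|_F^2\le2K(R)$. By (3),

$$\sum_{j\ge2}y_j^2/b_j^2\le\sum_{j\ge2}y_j^2(1+\gamma_j/R)\le2.$$

In particular, $1-y_1\le\sum_{j\ge2}y_j^2\le2b_2^2$. Since $w=N(w)\bar w/\nu(\lambda)$, (B.2) and (A.3) give

$$|e_1^\dagger(w-w_0)|\le C(\epsilon_0+L+b_2^2)\le Cb_2.$$

The last step uses $\epsilon_0^2\le L\le\min\{1,R\}\le b_2^2$. Similarly, $\|\hat v-w_0\|\le Cb_2$.

Thus $w$ and $\hat v$ lie in the deterministic ellipsoid $\{w_0+CB_Ru:\|u\|\le1\}$. Let $\Xi_R$ be the sum of the two oscillations on it. Lemma 2 gives $\mathrm E\Xi_R^2\le CK(R)/n$. From $\hat D(w)\le\hat D(\hat v)$ and $\hat F(w)=\hat F(\hat v)$ we obtain

$$D(w)-D(\hat v)\le\Xi_R,\qquad|F(w)-F(\hat v)|\le\Xi_R. \tag{B.3}$$

*Step 3: comparing the scales.* Define $G(t,\lambda)=\sum_k\Phi_k(ts_k(\lambda))$, so that $G(1,\cdot)=1$. With $t=N(w)$ and $t'=N(\hat v)$, we have $F(w)=G(t,\lambda)$ and $F(\hat v)=G(t',\lambda_1)$.

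For first arguments in $[1/2,3/2]$, the derivative $\partial_tG=\sum_ks_k\Phi_k'(ts_k)$ is at least $c$, by (A.2). It is also Lipschitz in $(s_1,s_2)$, because $\Phi_k''\le2$. Integrating from 1 to $t$ and using (A.3) and (B.2),

$$|G(t,\lambda)-G(t,\lambda_1)|\le C\epsilon_0\sqrt L.$$

Together with (B.3), this yields

$$c|t-t'|\le|G(t,\lambda_1)-G(t',\lambda_1)|\le\Xi_R+C\epsilon_0\sqrt L.$$

Now $D(w)=t\psi(\lambda)$ and $D(\hat v)=t'\psi(\lambda_1)$. The first inequality in (B.3) therefore gives

$$\psi(\lambda)-\psi(\lambda_1)\le C\Xi_R+C\epsilon_0\sqrt L.$$

*Step 4: summing over scales.* By (5), the left side is at least $c\int_\lambda^{\lambda_1}(u-\lambda_*)\,du\ge c\theta L/2$. On the right, $\epsilon_0\sqrt L\le c_0\theta L$. For $c_0$ small enough, it follows that $\Xi_R\ge c\theta R$.

Since $K(2^kr)\le2^kK(r)$, the probability that this happens for some $k\ge1$ is at most

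$$\sum_{k\ge1}\frac{CK(2^kr)}{n\theta^24^kr^2}\le\frac{CK(r)}{n\theta^2r^2}.\qquad∎$$

### B.3. Proof of part (b)

If $\epsilon_0\le1/2$, then (B.2) gives $|\hat D(w)-\psi(\lambda(w))|\le C\epsilon_0$ on $\hat{\mathcal S}$. A point with $\lambda(w)<\lambda_*$ has $\psi(\lambda(w))\ge\psi(\lambda_p)=\psi(\lambda_1)+m$. It cannot be a solution when $\epsilon_0\le cm$, and the latter event fails with probability at most $Cp/(nm^2)\le\delta/2$.

Now apply (a) with $r$ equal to the right side of (7), using $K(r)\le\min\{rT,p\}$. If this $r$ exceeds 1, the bound holds trivially. ∎

## Appendix C. Proof of Theorem 3

Here all constants depend only on $\eta$. We use a coordinatewise argument in the manner of Assouad's lemma.

*Step 1: a family of rotations.* Let $J_j=e_je_1^\dagger-e_1e_j^\dagger$ and $O_j=\exp(\omega_jJ_j)$. In (8), take $V=O_pO_{p-1}\cdots O_2$. Then

$$A:=\pi_1\Sigma_1=\lambda_1I-V\Gamma V^\dagger,\qquad\Gamma=\mathrm{diag}(0,\gamma_2,\dots,\gamma_p).$$

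Let $\Gamma_j$ be the conjugate of $\Gamma$ by $O_{j-1}\cdots O_2$. These rotations involve only the first $j-1$ coordinates, so $\|\Gamma_je_1\|\le\gamma_j$ and $\Gamma_je_j=\gamma_je_j$. The derivative $\dot A=\partial A/\partial\omega_j$ is orthogonally conjugate to $\Gamma_jJ_j-J_j\Gamma_j$. Hence, for all values of the angles,

$$\|\dot A\|_F\le2\sqrt2\,\gamma_j.$$

*Step 2: Fisher information.* We claim that the information about $\omega_j$ in one observation is at most $C\zeta\gamma_j^2$.

The determinants of the $\Sigma_k$ are constant. The score of class $k$ is therefore $S_k(x)=\frac12x^\dagger Q_kx$, where

$$Q_k=\Sigma_k^{-1}\dot\Sigma_k\Sigma_k^{-1},\qquad\operatorname{tr}(\Sigma_kQ_k)=0,\qquad\|Q_k\|_F\le C\gamma_j.$$

With labels, the information is $\sum_k\pi_k\mathrm E\{S_k^2\mid\mathcal C_k\}\le C\gamma_j^2$. Removing labels cannot increase it. It remains to treat unlabeled data with $\Delta\le1$.

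In this case $\|\Sigma_k-I\|_F\le C\Delta\le C$. The moment formulas for Gaussian quadratic forms then give, under either class and for symmetric $Q$,

$$\|X^\dagger QX-b\|_{L^4}\le C\big(\|Q\|_F+|\operatorname{tr}Q-b|\big). \tag{C.1}$$

Let $\tau(x)$ be the posterior probability of $\mathcal C_1$. The score of the mixture is

$$\tau S_1+(1-\tau)S_2=(\pi_1S_1+\pi_2S_2)+(\tau-\pi_1)(S_1-S_2). \tag{C.2}$$

We have $|\operatorname{tr}Q_k|=|\operatorname{tr}((I-\Sigma_k)Q_k)|\le C\Delta\gamma_j$, and

$$\|\pi_1Q_1+\pi_2Q_2\|_F=\|\Sigma_1^{-1}\dot A\Sigma_1^{-1}-\Sigma_2^{-1}\dot A\Sigma_2^{-1}\|_F\le C\Delta\gamma_j.$$

By (C.1), the first term in (C.2) has $L^2$ norm at most $C\Delta\gamma_j$, and $\|S_1-S_2\|_{L^4}\le C\gamma_j$.

Next, $|\tau-\pi_1|\le|\ell|/4$, where $\ell$ is the log-likelihood ratio of the classes:

$$2\ell(x)=x^\dagger(\Sigma_2^{-1}-\Sigma_1^{-1})x+\log\det\Sigma_2-\log\det\Sigma_1.$$

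The matrix here has Frobenius norm at most $C\Delta$. Also $|\operatorname{tr}(\Sigma_k^{-1}-I)+\log\det\Sigma_k|\le C\Delta^2$, since $t^{-1}-1+\log t$ vanishes to second order at 1. So (C.1) gives $\|\ell\|_{L^4}\le C\Delta$. Hölder's inequality bounds the second term of (C.2) by $C\Delta\gamma_j$ in $L^2$, which proves the claim.

*Step 3: each angle is hard to estimate.* Put

$$n_0=\max\{n\zeta,\ T/\gamma_2\},\qquad\alpha_j=\frac{c_1}{\gamma_j\sqrt{n_0}},$$

with $c_1\le1/5$. Then $\sum_j\alpha_j^2\le c_1^2$. Draw the $\omega_j$ independently and uniformly from $[-\alpha_j,\alpha_j]$.

Total variation is at most the $L^2$ distance between root densities. Along a path, the root density moves at speed one half of the square root of the Fisher information. By Step 2, setting $\omega_j$ to zero thus changes the law of the sample by at most $C\alpha_j\gamma_j\sqrt{n\zeta}\le1/16$ in total variation, for $c_1$ small.

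Let $\beta_j$ be any function of the data and of the angles other than $\omega_j$, and put

$$\mathcal B_j=\{|\sin(\beta_j-\omega_j)|\le\alpha_j/32\}.$$

If the data were generated with the $j$th angle set to zero, $\beta_j$ would be independent of $\omega_j$. The event would then have probability at most $\arcsin(\alpha_j/32)/\alpha_j\le1/16$. Hence $P(\mathcal B_j)\le1/8$.

Apply Markov's inequality to $\sum_j\gamma_j\alpha_j^21_{\mathcal B_j}$. With probability at least $3/4$,

$$\sum_{j\ge2}\gamma_j\sin^2(\beta_j-\omega_j)\ge2^{-11}\sum_{j\ge2}\gamma_j\alpha_j^2=2^{-11}c_1^2\,T/n_0. \tag{C.3}$$

*Step 4: from angles to loss.* Normalize $\|\tilde w\|=1$. Put $u_j=O_p\cdots O_{j+1}e_1$, which does not depend on $\omega_j$. Then

$$v_j=\cos\omega_j\,e_j-\sin\omega_j\,u_j,\qquad u_j^\dagger v_1=\prod_{k=2}^j\cos\omega_k.$$

In particular, $\|u_j-v_1\|^2\le\sum_k\omega_k^2\le1/25$.

Let $(\varrho_j,\beta_j)$ be polar coordinates of $(u_j^\dagger\tilde w,\ e_j^\dagger\tilde w)$. This $\beta_j$ is admissible in Step 3, and $v_j^\dagger\tilde w=\varrho_j\sin(\beta_j-\omega_j)$.

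If $(v_1^\dagger\tilde w)^2<1/2$, then $L(\tilde w)\ge\gamma_2/2\ge T/(2n_0)$. Otherwise $\varrho_j\ge2^{-1/2}-1/5>1/2$ for all $j$, and (C.3) gives $L(\tilde w)\ge cT/n_0$.

Finally, $T/n_0=\min\{\gamma_2,T/(n\zeta)\}$. The bound holds with probability at least $3/4$ on average over the angles, and hence for at least one choice of them. ∎

## Appendix D. Proof of Theorem 4

Subgradients of empirical criteria were controlled through Vapnik-Chervonenkis (VC) classes in [19,20]. We add a truncation so that second moments suffice. Let $\mathcal H$ consist of the sets $\{x:w^\dagger x>b\}$, with $w=0$ allowed.

**Lemma 3.** *For any distribution with $\mathrm E\{XX^\dagger\}=I$, the quantity*

$$\epsilon_1=\sup_{H\in\mathcal H}\Big\|\frac1n\sum_ix_i1_H(x_i)-\mathrm E\{X1_H(X)\}\Big\|$$

*satisfies $\mathrm E\epsilon_1\le C\sqrt{p/n}$, with $C$ absolute.*

*Proof.* Put $\tau=\sqrt{n/p}$, $f(t)=\min\{t^2,\tau|t|\}$ and $Y=\sup_{\|u\|\le1}n^{-1}\sum_if(u^\dagger x_i)$. Since $f$ is $2\tau$-Lipschitz, (B.1) gives $\mathrm EY\le1+8\tau\sqrt{p/n}=9$.

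For a unit vector $u$, split $(u^\dagger x_i)_i=b+b'$, where $b$ keeps the entries of modulus at most $\tau$. Then

$$\|b\|\le\sqrt{nY},\qquad\sum_i|b_i'|\le nY/\tau=\sqrt{np}\,Y.$$

Condition on the sample, and put $S_u=\sup_H|\sum_i\varepsilon_ib_i1_H(x_i)|$. The class $\mathcal H$ has VC dimension $p+1$. Its $t$-covering number in $L^2$ of any probability measure is therefore at most $(2/t)^{Cp}$, for $0<t<1$ [21, Theorem 8.3.18]. Using the measure with masses $b_i^2/\|b\|^2$, Dudley's entropy bound gives $\mathrm E_\varepsilon S_u\le C\sqrt p\,\|b\|$.

By the bounded differences inequality, $S_u-\mathrm E_\varepsilon S_u$ is sub-Gaussian with variance parameter $\|b\|^2$. Take a $1/2$-net $\mathcal N$ of the sphere with at most $5^p$ points. Then $\mathrm E_\varepsilon\max_{u\in\mathcal N}S_u\le C\sqrt{npY}$. Symmetrization now yields

$$\mathrm E\epsilon_1\le\frac4n\,\mathrm E\max_{u\in\mathcal N}\sup_H\Big|\sum_i\varepsilon_i\,u^\dagger x_i\,1_H(x_i)\Big|\le C\sqrt{\frac pn}\;\mathrm E\{\sqrt Y+Y\}.\qquad∎$$

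*Step 1: gradients.* By Lemma 3 and Markov's inequality, $\epsilon_1\le C\epsilon$ with probability at least $1-\delta/2$. In the quadratic case, the covariance bound in Lemma 2 likewise gives $\|\hat\Sigma-I\|\le C\epsilon$. We work on these events. We may assume that $\epsilon$ is below a small constant, since otherwise the claims follow from $\mathrm{res}^2\le\lambda(1-\lambda)$ and $\vartheta\le1$.

The function $\mathrm{sgn}(w^\dagger x-b)$ is a difference of two indicators from $\mathcal H$. Integration along segments shows that $\hat D-D$ is $2\epsilon_1$-Lipschitz. Hence, wherever $D$ is differentiable, every subgradient of $\hat D$ is within $2\epsilon_1$ of $\nabla D$.

For the hyperbolic constraint, $\rho'(t)=\frac12\int\rho''(b)\,\mathrm{sgn}(t-b)\,db$ and $\int\rho''=2$, so $\|\nabla\hat F-\nabla F\|\le2\epsilon_1$. For the quadratic constraint, this difference is at most $C\epsilon$ on $\{N\le2\}$. In both cases $\epsilon_0\le C\epsilon$.

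By (B.2), each $w\in\hat{\mathcal S}$ is within $C\epsilon$ of its positive multiple in $\mathcal S$. Moreover, $\nabla F$ is 2-Lipschitz. So (A.4) gives, for any subgradient $\xi$ of $\hat D$ at $w$,

$$\xi=d\,\bar w+2d'z+O(\epsilon),\qquad\nabla\hat F(w)=M(\nu\bar w+2\nu'z)+O(\epsilon). \tag{D.1}$$

The first formula requires $0<\lambda<1$. The second also holds at $\lambda\in\{0,1\}$, without the term in $z$.

*Step 2: one stationary point.* Let $w$ be stationary in $\mathcal V$, with $0<\lambda<1$, and let $P$ project onto $\mathcal V$. Take the inner product of $P(\xi-\mu\nabla\hat F(w))=0$ with $\bar w$. This gives $\mu M\nu=d+O(\epsilon)$ and $|\mu|\le C$. Since $|\nu'|\le C$,

$$\xi-\mu\nabla\hat F(w)=2(d'-d\nu'/\nu)z+O(\epsilon)=2\nu\psi'z+O(\epsilon).$$

Applying $P$ and using (5),

$$|\lambda-\lambda_*|\,\|Pz\|\le C\epsilon\sqrt{\lambda(1-\lambda)}. \tag{D.2}$$

This also holds for $\lambda\in\{0,1\}$, where $z=0$. Taking $P=I$ proves (a).

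*Step 3: deflation.* Put $\beta=\epsilon/\vartheta$. Let $P_i$ project onto $\mathcal V_i$, and let $z_i$ be the residual vector of $w_i$. By (D.2), $\|P_iz_i\|\le C\beta$. Since $P_{i+1}\nabla\hat F(w_i)=0$, (D.1) gives

$$\|P_{i+1}\bar w_i\|\le C\beta,\qquad\text{and hence}\qquad\|P_{i+1}\Lambda\bar w_i\|\le C\beta. \tag{D.3}$$

This proves the bound on inner products.

Each deflation removes exactly one dimension, because $w_i^\dagger\nabla\hat F(w_i)\ge1$. Let $W$ be the square matrix whose columns are $\bar w_1,\dots,\bar w_{l-1}$ followed by an orthonormal basis of $\mathcal V_l$. For $i<l$, all columns after the $i$th lie in $\mathcal V_{i+1}$. By (D.3), the part of row $i$ of $W^\dagger W$ to the right of the diagonal has norm at most $C\beta\|W\|$. Thus

$$\|W^\dagger W-I\|\le C\sqrt l\,\beta\,\|W\|.$$

If $C\sqrt l\,\beta>1/4$, the residual bound is trivial. Otherwise this inequality forces $\|W\|\le2$ and $\|W^\dagger W-I\|\le1/2$, so $\|z_l\|\le\sqrt2\,\|W^\dagger z_l\|$.

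The first $l-1$ entries of $W^\dagger z_l$ are $O(\beta)$ by (D.3). The remaining block has norm $\|P_lz_l\|\le C\beta$. Hence $\|z_l\|\le C\sqrt l\,\beta$. ∎

## Appendix E. Proof of Proposition 2

Since $\Sigma=I$, some class has $\operatorname{tr}\Sigma_k\ge p$. In that class $X=R\,\Sigma_k^{1/2}g$, with $g$ standard Gaussian and $R$ independent of $g$. The Student tail gives $P(R^2>t)\ge ct^{-\kappa/2}$ for $t\ge1$, where $c$ may now depend on $\kappa$. By the Paley-Zygmund inequality, $\|\Sigma_k^{1/2}g\|^2\ge p/2$ with probability at least $1/12$. For each fixed $b\ge1$, therefore,

$$nP(\|X\|^2>bn)\ge cn\big(p/(bn)\big)^{\kappa/2}\to\infty.$$

It follows that $\|\hat\Sigma\|\ge\max_i\|x_i\|^2/n\to\infty$ in probability.

By (B.1) and $p/n\to0$, we have $a/2\le\hat D\le3/2$ on the unit sphere with probability tending to one. The direction $\bar w$ of a solution minimizes $\hat D(u)/\|\hat\Sigma^{1/2}u\|$ over unit vectors $u$. Comparison with a leading eigenvector of $\hat\Sigma$ gives $\|\hat\Sigma^{1/2}\bar w\|\ge(a/3)\|\hat\Sigma\|^{1/2}$.

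On the other hand, for $v\in\{v_1,v_p\}$,

$$\|\hat\Sigma^{1/2}\bar w\|\le\|\hat\Sigma^{1/2}v\|+\|\hat\Sigma\|^{1/2}\sin\angle(\bar w,v).$$

Since $\mathrm E\|\hat\Sigma^{1/2}v\|^2=1$, we conclude that $\sin\angle(\bar w,v)\ge a/3-o_P(1)$. ∎
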